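\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dt}{{\Delta t}}
\DeclareMathOperator{\ML}{ML}
\DeclareMathOperator{\MSVE}{MSVE}
\DeclareMathOperator{\MSTDE}{MSTDE}
\DeclareMathOperator{\QV}{QV}
\DeclareMathOperator{\GMM}{GMM}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\begin{document}
\title{Discretizing Policy Evaluation in Continuous Time:\\ A Short Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

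\begin{abstract}
We give a short proof of the theorem of Jia and Zhou that the martingale loss selects the best mean-square approximation of a value function, and that its discrete-time minimizers converge at an explicit rate. One integration by parts expresses the time-discretization error exactly, and the rate can be read off from the formula. The proof gives the full statement under fewer assumptions, and a first-order rate for smooth rewards. The companion theorems on temporal-difference (TD) methods take a few lines each. The one claim we do not recover is the first-order rate for the mean-square TD error. We show that it is false under the stated assumptions, that the best exponent is $1/2$, and that a growth condition restores it.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Policy evaluation, diffusion process, martingale loss, temporal difference, discretization error.}

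\section{Introduction}

Policy evaluation (PE) is the part of reinforcement learning in which the value of a fixed policy is estimated from observed trajectories. When the state is a diffusion, the learning objective is an integral over time, whereas an algorithm sees the state only on a grid. One therefore needs to know what the continuous objective selects, and how much is lost on the grid.

Continuous-time TD learning for deterministic dynamics was developed by \citet{doya}, among others. For diffusions, \citet{jz}, henceforth JZ, base PE on a martingale characterization of the value function and derive the limits of four discretized methods. \citet{kb} compute the small-step mean and variance of the TD error under boundedness assumptions, and analyze TD(0) with vanishing steps. \citet{mz} study discretizations of the Bellman equation, and \citet{joz} the effect of sampling actions on a grid. \citet{zlz} carry the martingale approach over to regime-switching systems. For the theorems of JZ under their original hypotheses, the simplest earlier arguments we know are those in Appendix D of JZ.

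We regard Theorem 2 of JZ, on the martingale loss, as their main theorem. As they do not single out one result, we treat all five of their theorems. We keep their numbering of theorems and assumptions, following the arXiv version. The contributions are these:
\begin{enumerate}[(i)]
\item We prove Theorem \ref{thm:ml} in full from one exact formula, \eqref{eq:key} below. JZ estimate a Riemann sum through the supremum of the time derivative of its integrand, a quantity that their assumptions do not keep finite. The formula involves only $L^2$-norms that are finite by hypothesis, and requires no smoothness of the true value function.
\item We treat sampled data as step processes, so that sums over the grid become $L^2$ inner products. The interval-by-interval estimates of JZ for Theorems \ref{thm:td}, \ref{thm:moment} and \ref{thm:gmm} then reduce to the Cauchy--Schwarz inequality.
\item We disprove the rate $O(\dt)$ stated in Theorem 1 of JZ. We prove the best exponent available under their hypotheses, and obtain $O(\dt)$ under one more condition.
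\end{enumerate}

The tools are classical. Our integration by parts is the first step of the Euler--Maclaurin formula. The first-order size of integrated discretization errors for semimartingales is well known; see \citet{jjm}, \citet{jp} and \citet{alt}. From JZ we retain the orthogonal decomposition of the loss, the splitting of a TD error into drift and noise, the comparison of minimizers, and the arguments for Proposition \ref{prop:mart} and Theorem \ref{thm:proj}. All of these are proved below, and no result of JZ is assumed.

Section \ref{sec:setup} sets up the problem. Section \ref{sec:td} deals with the mean-square TD error, and Section \ref{sec:mart} with the martingale loss and the orthogonality conditions. Section \ref{sec:end} concludes. Appendix A tabulates the rates and Appendix B contains the proofs.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

Let $W$ be an $m$-dimensional Brownian motion with respect to a filtration $\{\f_t\}$. The state takes values in $\R^d$, starts from a fixed point, and obeys
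\[
\dd X_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t,\qquad 0\le t\le T.
\]
Its generator is $\LL=\partial_t+b^\top\partial_x+\frac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2)$. Given a running reward $r$ and a terminal reward $h$, write $r_t=r(t,X_t)$ and
\[
J(t,x)=\E\Big[\int_t^T r_s\,\dd s+h(X_T)\,\Big|\,X_t=x\Big],\qquad
M_t=J(t,X_t)+\int_0^t r_s\,\dd s .
\]
For a measurable process $\kappa$, adapted or not, put $\|\kappa\|=(\E\int_0^T|\kappa_t|^2\dd t)^{1/2}$. For a random variable $U$, put $\|U\|_2=(\E|U|^2)^{1/2}$.

\begin{assumption}\label{a1}
The functions $b,\sigma,r,h$ are continuous. Uniformly in $t$, the coefficients $b,\sigma$ are Lipschitz and of linear growth in $x$, and the rewards $r,h$ are of polynomial growth in $x$.
\end{assumption}

\begin{assumption}\label{a2}
The equation $\LL J+r=0$, $J(T,\cdot)=h$, has a classical solution of polynomial growth.
\end{assumption}

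Assumption \ref{a2} is listed for comparison with JZ and is never used. Under Assumption \ref{a1}, the state equation has a unique strong solution. It is Markov, and for each $p>0$,
\begin{equation}\label{eq:moments}
\E\sup_{t\le T}|X_t|^p<\infty,\qquad \E|X_t-X_s|^p\le C_p|t-s|^{p/2};
\end{equation}
see \citet[Chapter 5]{ks}.

\begin{proposition}\label{prop:mart}
Under Assumption \ref{a1}, $M$ is a square-integrable martingale, whatever the initial time and state. No other function with terminal value $h$ has this property when substituted for $J$.
\end{proposition}

The value function is approximated by a family $J^\theta$, $\theta\in\Theta\subseteq\R^L$. Set
\[
M^\theta_t=J^\theta(t,X_t)+\int_0^t r_s\,\dd s,\qquad
a^\theta_t=\LL J^\theta(t,X_t)+r_t,\qquad
Z^\theta_t=\partial_xJ^\theta(t,X_t)^\top\sigma(t,X_t).
\]

\begin{assumption}\label{a3}
The function $J^\theta(t,x)$ and those of its derivatives that we use are continuous in $(t,x,\theta)$. The norms $\|J^\theta(\cdot,X_\cdot)\|$, $\|a^\theta\|$ and $\|Z^\theta\|$ are finite and continuous in $\theta$.
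\end{assumption}

It\^o's formula gives $\dd M^\theta=a^\theta\dd t+Z^\theta\dd W$. It also gives the usual energy identity: if $\dd S=a\,\dd t+Z\,\dd W$ with $\|S_s\|_2$, $\|a\|$ and $\|Z\|$ finite, then
\begin{equation}\label{eq:energy}
\E S_t^2=\E S_s^2+\E\int_s^t(2S_ua_u+|Z_u|^2)\,\dd u,\qquad t\ge s.
\end{equation}
Here $\int SZ\,\dd W$ has mean zero by the Burkholder--Davis--Gundy inequality, because $\sup_{t\ge s}|S_t|$ is square integrable by Doob's inequality.

Let $t_i=i\dt$, $0\le i\le K$, where $K\dt=T$. For a process or function $\kappa$, define its \emph{step version} by
\[
\bar\kappa_t=\kappa_{t_i},\qquad t_i\le t<t_{i+1}.
\]
The sampling error of the reward is $\varepsilon_\dt=\|r-\bar r\|$. It tends to zero with $\dt$, by continuity of paths, \eqref{eq:moments} and dominated convergence. The next assumption serves only to give it a rate.

\begin{assumption}\label{a4}
For some $C>0$ and $\mu_1,\mu_2,\mu_3\ge0$, and all $t,t',x,x'$,
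\[
|r(t',x')-r(t,x)|\le C|t'-t|^{\mu_1}|x'-x|^{\mu_2}(|x'|^{\mu_3}+|x|^{\mu_3}).
\]
\end{assumption}

Under it, Cauchy--Schwarz and \eqref{eq:moments} give
$\E|r_t-r_s|^2\le C|t-s|^{2\mu_1}(\E|X_t-X_s|^{4\mu_2})^{1/2}\le C|t-s|^{2\mu_1+\mu_2}$. Hence
\begin{equation}\label{eq:eps}
\varepsilon_\dt\le C(\dt)^\gamma,\qquad \gamma:=\mu_1+\mu_2/2.
\end{equation}

Throughout, $O(\cdot)$ refers to $\dt\to0$ and is uniform in $\theta$ on compact subsets of $\Theta$. Thus $\|M^\theta\|$, $\|a^\theta\|$ and $\|Z^\theta\|$ are $O(1)$. The notation $\theta_\dt\to\theta^*$ means convergence to a point of $\Theta$ along some sequence of mesh sizes tending to zero, and rates are asserted along that sequence.

\section{The Mean-Square Temporal Difference Error}\label{sec:td}

The TD error over the $i$th step, and the associated least-squares objective, are
\[
D_i^\theta=J^\theta(t_{i+1},X_{t_{i+1}})-J^\theta(t_i,X_{t_i})+r_{t_i}\dt,\qquad
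\MSTDE_\dt(\theta)=\frac1{2\dt}\sum_{i=0}^{K-1}\E(D_i^\theta)^2 .
\]
JZ observed that, for small steps, this objective measures the expected quadratic variation $\QV(\theta)=\|Z^\theta\|^2$ of $M^\theta$. This makes it unsuitable for PE.

\begin{theorem}\label{thm:td}
Let Assumptions \ref{a1} and \ref{a3} hold. If $\theta_\dt$ minimizes $\MSTDE_\dt$ and $\theta_\dt\to\theta^*$, then $\theta^*$ minimizes $\QV$, and
\[
\QV(\theta_\dt)-\min_\Theta\QV\le C\sqrt{\dt}.
\]
The bound improves to $C\dt$ if, for each compact $\Gamma\subseteq\Theta$, there are $C',k\ge0$ with
\begin{equation}\label{eq:lip}
|\LL J^\theta(t,x)-\LL J^\theta(t,y)|\le C'|x-y|(1+|x|^k+|y|^k)\quad\text{for all }\theta\in\Gamma,\ t,\ x,\ y.
\end{equation}
\end{theorem}

Condition \eqref{eq:lip} holds when $\partial_x\partial_tJ^\theta$ and the first three $x$-derivatives of $J^\theta$ grow polynomially in $x$, uniformly over $[0,T]\times\Gamma$. JZ state the rate $C\dt$ under Assumptions \ref{a1}--\ref{a4} alone. Their proof bounds $(\int_{t_i}^{t_{i+1}}f)^2$ by $(\dt)^2\int_{t_i}^{t_{i+1}}f^2$, where the correct factor is $\dt$. The following example, verified in Appendix B, shows that the statement itself needs to be changed.

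\begin{eg}\label{eg}
Let $T=1$ and $r=h=0$, and let $X=(W^1,W^2)$ be a planar Brownian motion started at the origin. With $\lambda_n=2^n$, define
\[
f_n(t)=n^{-2}\big(1+\lambda_n^{-1}e^{-\lambda_n^2(1-t)}\big),\qquad
F(t,y)=\sum_{n\ge1}f_n(t)\,e^{\lambda_ny-\lambda_n^2(1+t)/2}.
\]
Put $q=\|\partial_yF(\cdot,W^1_\cdot)\|^2$. For an integer $p\ge2$ and $\theta\in\Theta=\R$, let
\[
J^\theta(t,x)=F(t,x_1)\cos\theta+x_2\sqrt{1+q\sin^2\theta+\sin^{2p}\theta}.
\]
Assumptions \ref{a1}--\ref{a4} hold, and $\MSTDE_\dt$ has minimizers $\theta_\dt$ that tend to $0$ as $\dt\to0$. However, for some $c>0$ and all large $n$,
\begin{equation}\label{eq:lower}
\QV(\theta_\dt)-\min_\Theta\QV\ge c\,n^{-8}(\dt)^{p/(2p-2)}\qquad\text{when }\dt=4^{-n}.
\end{equation}
The choice $p=3$ excludes the rate $O(\dt)$. Taking $p$ large excludes any given exponent above $1/2$.
\end{eg}

\section{Objectives Based on the Martingale Property}\label{sec:mart}

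\subsection{Offline learning: The main theorem}

The martingale loss, its computable version, and the mean-square value error are
\begin{align*}
\ML(\theta)&=\tfrac12\|M_T-M^\theta\|^2,\\
\ML_\dt(\theta)&=\tfrac12\,\E\sum_{i=0}^{K-1}\Big(h(X_T)+\sum_{j=i}^{K-1}r_{t_j}\dt-J^\theta(t_i,X_{t_i})\Big)^2\dt,\\
\MSVE(\theta)&=\|J(\cdot,X_\cdot)-J^\theta(\cdot,X_\cdot)\|^2 .
\end{align*}

\begin{theorem}\label{thm:ml}
Let Assumption \ref{a1} hold. Then $\ML$ and $\MSVE$ have the same minimizers. Suppose also that Assumption \ref{a3} holds, that $\theta_\dt$ minimizes $\ML_\dt$, and that $\theta_\dt\to\theta^*$. Then:
\begin{enumerate}[(a)]
\item $\theta^*$ minimizes $\ML$ and $\MSVE$.
\item Under Assumption \ref{a4},
\[
\ML(\theta_\dt)-\min_\Theta\ML\le C(\dt)^{\min\{1,\,\mu_1+\mu_2/2\}} .
\]
\item If, instead, $r_t$ is an It\^o process whose drift and volatility have finite norm $\|\cdot\|$, the bound is $C\dt$.
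\end{enumerate}
\end{theorem}

Everything up to and including (b) is Theorem 2 of JZ, with Assumption \ref{a2} removed. Part (c) is an addition. It applies whenever $r\in C^{1,2}$ has polynomially growing derivatives, for instance to quadratic rewards. By comparison, if $r$ depends on $x$ at all, Assumption \ref{a4} forces $\mu_1=0$ and $\mu_2\le1$, so the exponent in (b) is at most $1/2$.

The idea of the proof is that integrating $S-\bar S$ over time is the same as integrating a sawtooth function of height $\dt$ against $\dd S$. The loss is quadratic in $M^\theta$, so we apply this once to the linear term and once to the square.

\subsection{Online and offline learning: Orthogonality conditions}

TD methods test the increments of $M^\theta$ against an adapted $\R^{L'}$-valued process $\xi^\theta$. The continuous and discrete moments are
\[
g(\theta)=\E\int_0^T\xi^\theta_t\,\dd M^\theta_t,\qquad
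g_\dt(\theta)=\E\sum_{i=0}^{K-1}\xi^\theta_{t_i}D_i^\theta .
\]

\begin{assumption}\label{a5}
The test function is progressively measurable and satisfies:
\begin{enumerate}[(i)]
\item $\E\int_0^T|\xi_t^\theta|^2|Z_t^\theta|^2\dd t<\infty$, and $\E|\xi^\theta_t-\xi^\theta_s|^2\le C(\theta)|t-s|^\alpha$ for some $\alpha\in(0,2]$ and continuous $C(\cdot)$;
\item $\|\xi^\theta\|=O(1)$, and $\theta\mapsto\xi^\theta$ is weakly continuous in $L^2([0,T]\times\Omega)$.
\end{enumerate}
\end{assumption}

JZ state only (i), but their proofs use that $\|\bar\xi^\theta\|$ is bounded on compact sets and that the limiting objective is continuous. Part (ii) makes the required dependence on $\theta$ explicit. It is trivial for a square-integrable $\xi$ that does not depend on $\theta$. It also follows from (i) for the TD(0) and TD($\lambda$) choices, $\partial_\theta J^\theta(t,X_t)$ and $\int_0^t\lambda^{t-s}\partial_\theta J^\theta(s,X_s)\dd s$. Indeed, these are pointwise continuous in $\theta$ and deterministic at $t=0$. So (i) bounds their norms on compact sets, and a norm-bounded sequence that converges pointwise converges weakly.

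\begin{theorem}\label{thm:moment}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a5} hold. If $g_\dt(\theta_\dt)=0$ and $\theta_\dt\to\theta^*$, then $g(\theta^*)=0$. Under Assumption \ref{a4} as well, $|g(\theta_\dt)|\le C(\dt)^{\min\{\alpha/2,\,\gamma\}}$.
\end{theorem}

Gradient TD methods minimize a quadratic form in the moments. Given weight matrices $A$ and $A_\dt$, with $A$ constant or continuous in $\theta$, put
\[
\GMM=\tfrac12g^\top Ag,\qquad \GMM_\dt=\tfrac12g_\dt^\top A_\dt\, g_\dt .
\]

\begin{theorem}\label{thm:gmm}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a5} hold, and let $A_\dt-A=O((\dt)^\beta)$ with $\beta>0$. If $\theta_\dt$ minimizes $\GMM_\dt$ and $\theta_\dt\to\theta^*$, then $\theta^*$ minimizes $\GMM$. Under Assumption \ref{a4} as well,
\[
\GMM(\theta_\dt)-\min_\Theta\GMM\le C(\dt)^{\min\{\alpha/2,\,\gamma,\,\beta\}} .
\]
\end{theorem}

A common weight is the inverse of the Gram matrix $G=\E\int_0^T\xi^\theta_t(\xi^\theta_t)^\top\dd t$. The objective is then a projected Bellman error.

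\begin{theorem}\label{thm:proj}
Let Assumptions \ref{a1} and \ref{a3} hold. Suppose that $\xi^\theta$ is square integrable against both $\dd t$ and $|Z^\theta_t|^2\dd t$, and has linearly independent components. Let $\Pi_\theta$ be the orthogonal projection onto their span for the norm $\|\cdot\|$. Then $g^\top G^{-1}g=\|\Pi_\theta a^\theta\|^2$.
\end{theorem}

\section{Conclusions}\label{sec:end}

The discretization theory of the martingale approach needs little beyond the $L^2$-norms of $M^\theta$, its drift and its volatility. For the martingale loss these norms give a first-order error, apart from the quadrature of the reward. For the mean-square TD error they give only order $1/2$, because drift and noise can be correlated within a step. First order then requires further control of the drift, such as \eqref{eq:lip}.

\appendix
\section*{Appendix A: A Summary of the Rates}

Each entry is the exponent of $\dt$, with $\gamma=\mu_1+\mu_2/2$.
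\begin{center}
\begin{tabular}{lll}
\toprule
Objective & Stated in JZ & Proved here\\
\midrule
Mean-square TD error & $1$ & $1/2$ (best possible); $1$ under \eqref{eq:lip}\\
Martingale loss & $\min\{1,\gamma\}$ & the same; $1$ for It\^o rewards\\
Moment conditions & $\min\{\alpha/2,\gamma\}$ & the same\\
Quadratic form in the moments & $\min\{\alpha/2,\gamma,\beta\}$ & the same\\
\bottomrule
\end{tabular}
\end{center}

\section*{Appendix B: Proofs of Statements}

We drop the superscript $\theta$ from $a,Z,D_i,\xi$ when it is fixed. The following standard observation turns an estimate for objectives into one for minimizers.

\begin{lemma}\label{lem}
Let $\Phi:\Theta\to\R$ be lower semicontinuous, and let $\Phi_\dt-\Phi=O(\delta_\dt)$ with $0<\delta_\dt\to0$. If $\theta_\dt$ minimizes $\Phi_\dt$ and $\theta_\dt\to\theta^*$, then $\theta^*$ minimizes $\Phi$, and $\Phi(\theta_\dt)-\Phi(\theta^*)\le C\delta_\dt$.
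\end{lemma}

\begin{proof}
Fix $\theta$. The sequence $\theta_\dt$ together with $\theta^*$ and $\theta$ is a compact set, so $\Phi_\dt(\theta_\dt)\le\Phi_\dt(\theta)$ gives $\Phi(\theta_\dt)\le\Phi(\theta)+C_\theta\delta_\dt$. Let $\dt\to0$ for the first claim, and take $\theta=\theta^*$ for the second.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:mart}}

By \eqref{eq:moments}, $M_T=h(X_T)+\int_0^Tr_s\dd s$ is square integrable, and the Markov property gives $M_t=\E[M_T|\f_t]$. The same holds from any initial pair $(t,x)$. If $\tilde J$ also yields martingales, equating the means at times $t$ and $T$ gives $\tilde J(t,x)=J(t,x)$. \qed

\subsection*{Proof of Theorem \ref{thm:td}}

Write
\begin{equation}\label{eq:split}
D_i=P_i+N_i,\qquad P_i=\int_{t_i}^{t_{i+1}}(a+\bar r-r)\,\dd t,\qquad N_i=\int_{t_i}^{t_{i+1}}Z\,\dd W .
\end{equation}
We have $\sum_i\E N_i^2=\QV$ and $\sum_i\E P_i^2\le\dt\,(\|a\|+\varepsilon_\dt)^2$. By Cauchy--Schwarz,
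\begin{equation}\label{eq:qv}
2\dt\,\MSTDE_\dt-\QV=2\sum_i\E[P_iN_i]+O(\dt)=O(\sqrt{\dt}).
\end{equation}
Now assume \eqref{eq:lip}, and let $P_i'=\int_{t_i}^{t_{i+1}}[\LL J^\theta(t,X_t)-\LL J^\theta(t,X_{t_i})]\dd t$. Then $\sum_i\E(P_i')^2=O((\dt)^2)$ by \eqref{eq:moments}. Since $P_i-P_i'$ is $\f_{t_i}$-measurable, $\sum_i\E[P_iN_i]=\sum_i\E[P_i'N_i]=O(\dt)$. In both cases Lemma \ref{lem} applies, $\QV$ being continuous. \qed

\subsection*{Verification of Example \ref{eg}}

The series for $F$ and all its termwise derivatives converge locally uniformly, because of the factor $e^{-\lambda_n^2/2}$. So $F$ is smooth on $[0,1]\times\R$. The processes $U^n_t=e^{\lambda_nW^1_t-\lambda_n^2(1+t)/2}$ are positive martingales, and
\[
c_{nk}(t):=\E[U_t^nU_t^k]=e^{\lambda_n\lambda_kt-(\lambda_n^2+\lambda_k^2)/2}
\]
increases with $t$. In particular, $c_{nn}(t)=e^{-\lambda_n^2(1-t)}$ and $\|U^n\|\le\lambda_n^{-1}$. The process $Y_t=F(t,W_t^1)$, its drift and its volatility are
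\[
Y=\sum_nf_nU^n,\qquad a=\sum_nf_n'U^n,\qquad Z=\sum_n\lambda_nf_nU^n .
\]
All three have finite norm, since $0\le f_n\le2n^{-2}$ and $0\le f_n'\le\lambda_nn^{-2}$. This gives Assumption \ref{a3}. The other assumptions are immediate, with $J=0$.

Apply \eqref{eq:energy} to $Y-Y_{t_i}$ on each step, and expand by Tonelli's theorem and the martingale property:
\[
\eta_\dt:=\sum_i\E(Y_{t_{i+1}}-Y_{t_i})^2-q
=2\,\E\int_0^1(Y-\bar Y)a\,\dd t
=2\sum_{n,k}\int_0^1f_k'\,\big(f_nc_{nk}-\overline{f_nc_{nk}}\big)\dd t .
\]
Every integrand on the right is nonnegative, as $f_nc_{nk}$ increases. For $\dt=4^{-n}=\lambda_n^{-2}$, keep only the term $(n,n)$ and the last step, and substitute $v=\lambda_n^2(1-t)$. This gives
\begin{equation}\label{eq:eta}
\eta_\dt\ge2n^{-4}\lambda_n^{-1}\int_0^1e^{-v}(e^{-v}-e^{-1})\,\dd v=(1-e^{-1})^2n^{-4}\sqrt{\dt}.
\end{equation}
On the other hand, $\eta_\dt\to0$ as $\dt\to0$, by \eqref{eq:qv} applied to $F$.

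Put $s=\sin^2\theta$. Since $W^1$ and $W^2$ are independent,
\[
\QV(\theta)=1+q+s^p,\qquad 2\dt\,\MSTDE_\dt(\theta)=1+q+s^p+(1-s)\eta_\dt .
\]
For small $\dt$, the second expression is least at $s=(\eta_\dt/p)^{1/(p-1)}$. Thus $\theta_\dt=\arcsin\sqrt s$ is a minimizer, it tends to $0$, and $\QV(\theta_\dt)-\min\QV=(\eta_\dt/p)^{p/(p-1)}$. Now \eqref{eq:eta} implies \eqref{eq:lower}.

The example also justifies the remark in item (i) of the introduction. At $\theta=0$, identity \eqref{eq:energy} shows that the time derivative of $\E(M_T-M_t^\theta)^2$ is at least $\E Z_t^2\ge n^{-4}\lambda_n^2c_{nn}(t)$ for every $n$. It is therefore unbounded near $t=1$. \qed

\subsection*{Proof of Theorem \ref{thm:ml}}

By Proposition \ref{prop:mart}, $M_T-M_t$ is orthogonal to every square-integrable $\f_t$-measurable variable. Since $M_t-M_t^\theta=(J-J^\theta)(t,X_t)$,
\[
2\ML(\theta)=\|M_T-M\|^2+\MSVE(\theta),
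\]
where one side is infinite only if the other is. The first assertion follows.

Let $w_t=t_{i+1}-t$ on $[t_i,t_{i+1})$, so that $0\le w\le\dt$. For any continuous semimartingale $S$, the product $(t_{i+1}-t)(S_t-S_{t_i})$ vanishes at both ends of $[t_i,t_{i+1}]$. The product rule therefore gives, for every grid point $t_j$,
\begin{equation}\label{eq:parts}
\int_{t_j}^T(S-\bar S)\,\dd t=\int_{t_j}^Tw\,\dd S .
\end{equation}
Take $S=M^\theta$ and expand the squares below. Apply \eqref{eq:parts} to $S$ and to the function $t\mapsto\E S_t^2$, whose derivative is given by \eqref{eq:energy}. The result is
\begin{equation}\label{eq:key}
\|M_T-S\|^2-\|M_T-\bar S\|^2
=\E\int_0^Tw\,(2Sa+|Z|^2)\,\dd t-2\,\E\Big[M_T\int_0^Tw\,\dd S\Big].
\end{equation}
By Cauchy--Schwarz and It\^o's isometry, the right side is at most
\[
\dt\,\Big(2\|S\|\|a\|+\|Z\|^2+2\|M_T\|_2\big(\sqrt T\|a\|+\|Z\|\big)\Big)=O(\dt)
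\]
in absolute value. In particular, $\|M_T-\bar S\|=O(1)$.

The $i$th residual in $\ML_\dt$ is $M_T-S_{t_i}-\int_{t_i}^T(r-\bar r)\dd t$. Set
\[
\rho_\dt=\max_i\Big\|\int_{t_i}^T(r-\bar r)\,\dd t\Big\|_2\le\sqrt T\,\varepsilon_\dt .
\]
By the triangle inequality, $\sqrt{2\ML_\dt}$ is within $\sqrt T\rho_\dt$ of $\|M_T-\bar S\|$. Hence
\[
\ML_\dt-\ML=O(\dt+\rho_\dt).
\]
Fatou's lemma shows that $\ML$ is lower semicontinuous, so Lemma \ref{lem} gives (a) and the bound $C(\dt+\rho_\dt)$. Part (b) follows from \eqref{eq:eps}. For (c), identity \eqref{eq:parts} with $S=r$ gives $\rho_\dt=O(\dt)$. \qed

\subsection*{Proof of Theorem \ref{thm:moment}}

The integral $\int\xi Z\,\dd W$ and the products $\xi_{t_i}N_i$, with $N_i$ as in \eqref{eq:split}, have mean zero. Thus $g=\E\int_0^T\xi a\,\dd t$ and $g_\dt=\E\int_0^T\bar\xi\,(a+\bar r-r)\dd t$, and
\begin{equation}\label{eq:g}
|g_\dt-g|\le\|\xi-\bar\xi\|\,\|a\|+\|\bar\xi\|\,\varepsilon_\dt=O\big((\dt)^{\alpha/2}+\varepsilon_\dt\big).
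\end{equation}
The map $\theta\mapsto a^\theta$ is continuous pointwise and has continuous norm, so it is continuous in $L^2$. As $\xi^\theta$ is weakly continuous, $g$ is continuous. Evaluate \eqref{eq:g} at $\theta_\dt$ and let $\dt\to0$ to get $g(\theta^*)=0$. The rate follows from \eqref{eq:eps}. If $D_i$ is replaced by the exact increment $M^\theta_{t_{i+1}}-M^\theta_{t_i}$, the same proof applies without the term $\varepsilon_\dt$. \qed

\subsection*{Proof of Theorem \ref{thm:gmm}}

The map $(v,B)\mapsto v^\top Bv$ is Lipschitz on bounded sets. By \eqref{eq:g},
\[
\GMM_\dt-\GMM=O\big((\dt)^{\alpha/2}+\varepsilon_\dt+(\dt)^\beta\big).
\]
Since $\GMM$ is continuous, Lemma \ref{lem} and \eqref{eq:eps} finish the proof. \qed

\subsection*{Proof of Theorem \ref{thm:proj}}

Write $\Pi_\theta a=\xi^\top c$ with $c\in\R^{L'}$. Then $g=\E\int_0^T\xi a\,\dd t=\E\int_0^T\xi\,\Pi_\theta a\,\dd t=Gc$. Hence $g^\top G^{-1}g=c^\top Gc=\|\Pi_\theta a\|^2$. \qed

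\begin{thebibliography}{10}

\bibitem[Altmeyer(2017)]{alt}
Altmeyer, R. (2017). Approximation of occupation time functionals. arXiv:1706.03418.

\bibitem[Doya(2000)]{doya}
Doya, K. (2000). Reinforcement learning in continuous time and space. \emph{Neural Computation}, 12(1):219--245.

\bibitem[Jacod et~al.(2003)]{jjm}
Jacod, J., Jakubowski, A., and M\'emin, J. (2003). On asymptotic errors in discretization of processes. \emph{Annals of Probability}, 31(2):592--608.

\bibitem[Jacod and Protter(2012)]{jp}
Jacod, J. and Protter, P. (2012). \emph{Discretization of Processes}. Springer.

\bibitem[Jia et~al.(2025)]{joz}
Jia, Y., Ouyang, D., and Zhang, Y. (2025). Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981.

\bibitem[Jia and Zhou(2022)]{jz}
Jia, Y. and Zhou, X.~Y. (2022). Policy evaluation and temporal-difference learning in continuous time and space: A martingale approach. \emph{Journal of Machine Learning Research}, 23(154):1--55. arXiv:2108.06655.

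\bibitem[Karatzas and Shreve(1991)]{ks}
Karatzas, I. and Shreve, S.~E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd edition. Springer.

\bibitem[Kobeissi and Bach(2022)]{kb}
Kobeissi, Z. and Bach, F. (2022). Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960.

\bibitem[Mou and Zhu(2024)]{mz}
Mou, W. and Zhu, Y. (2024). On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.

\bibitem[Zhang et~al.(2026)]{zlz}
Zhang, M., Li, X., and Zhang, X. (2026). Policy evaluation and policy gradient for continuous-time Markov regime-switching systems. arXiv:2610.31094.

\end{thebibliography}
\end{document}
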